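\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\piv}{piv}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Tensor max-quasinorm and the rank of slices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{max-quasinorm, sparse CP decomposition, tensor completion}

\begin{abstract}
We ask which tensors have bounded max-quasinorm, the hypothesis under which a tensor can be completed from the walks of an expander graph. Low rank is sufficient but far from necessary. We show that, in every order $t\geq 3$, what matters is the rank of the slices. A tensor with bounded entries and slices of bounded rank has bounded max-quasinorm, whatever its size and its own rank. The converse holds exactly for integer tensors and up to uniform approximation for real ones. The main step is a structure theorem valid over any field: if all slices of a tensor have bounded rank, then it has a CP decomposition in which each index takes part in a bounded number of terms. As an application, such tensors can be approximately completed from a deterministic set of linearly many entries.
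\end{abstract}

\maketitle

\section{Introduction}

\subsection{Max-quasinorm and tensor completion}

To fill in a tensor from a few of its entries, one needs a measure of complexity that stays small as the tensor grows. For matrices, the max-norm is such a measure \cite{SS,HSS}. Ghadermarzy, Plan, and Yilmaz \cite{GPY} extended it to tensors of order $t$ by setting
\[
\|T\|_{\max}=\inf_{T=U^{(1)}\circ\cdots\circ U^{(t)}}\ \prod_{k=1}^t\|U^{(k)}\|_{2,\infty}.
\]
Here the infimum runs over canonical polyadic (CP) decompositions with any number of terms, and $\|U\|_{2,\infty}$ is the largest Euclidean norm of a row of $U$. This is the {\bf max-quasinorm}, or max-qnorm. When it is bounded, an $n\times\cdots\times n$ tensor can be approximately recovered from $O(n)$ random entries \cite{GPY}. Harris and Zhu \cite{HZ} showed that $O(n)$ deterministic entries, indexed by the walks of an expander, also suffice.

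The reach of these results depends on which tensors have bounded max-qnorm. The criterion used so far is low CP rank. Sharpening a bound in \cite{GPY}, Theorem 4.6 of \cite{HZ} gives
\begin{equation}\label{eq:old}
\|T\|_{\max}\leq \rank(T)^{(t^2-t-1)/2}\,|T|_\infty ,
\end{equation}
and a smaller exponent was obtained in \cite{HLRZ} for the related sign nuclear norm. No bound of this form can have a converse, because the diagonal tensor $\sum_{l=1}^n e_l\circ\cdots\circ e_l$ has rank $n$ and max-qnorm $1$. This leads to a question that, to our knowledge, has not been considered:
\begin{quote}
\emph{Is there a rank condition that is both sufficient and necessary for a tensor to have bounded max-qnorm?}
\end{quote}

The matrix case gives little reason to expect one. Boolean matrices of bounded max-norm are the signed sums of boundedly many blocky matrices. This was conjectured in \cite{HHH}, proved up to polylogarithmic factors in \cite{GH}, and recently settled by Beke, Goh, Hatami, Jaffe, and Naylor (see the account in \cite{Levene}). But the property cannot be detected on small submatrices (Remark~\ref{rem:matrix}), so it is not described by the vanishing of minors of bounded size. We will see that tensors of order at least three behave differently.

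\subsection{Slices and degree}

A {\bf slice} of an order-$t$ tensor is the order-$(t-1)$ tensor obtained by fixing one index in one mode. We use two quantities that lie below the rank.

\begin{definition}
Let $T$ be a tensor of order $t\geq3$. We write $\sigma(T)$ for the largest rank of a mode-$j$ matricization of a slice of $T$, over all slices and all remaining modes $j$. For $t=3$, this is just the largest rank of a slice.

The {\bf degree} of a CP decomposition $T=U^{(1)}\circ\cdots\circ U^{(t)}$ is the largest number of nonzero entries in a row of any factor $U^{(k)}$. The smallest degree of a CP decomposition of $T$ is denoted by $\deg(T)$.
\end{definition}

The name comes from hypergraphs. If we write the adjacency tensor of a $t$-partite, $t$-uniform hypergraph with one term per hyperedge, the degree of the decomposition is the maximum degree of the hypergraph. In general the terms may be dense and may overlap, as in a mixture model with many communities where every index belongs to only a few. At most $\deg(T)$ terms of an optimal decomposition meet a given slice, so
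\begin{equation}\label{eq:chain}
\sigma(T)\leq\max_{\text{slices }T'}\rank(T')\leq \deg(T)\leq\rank(T).
\end{equation}

The closest earlier results on low rank slices add a global hypothesis and conclude that the whole tensor has low rank. Karam \cite{Karam} compared notions of rank under a bound on the slices; for example, an order-3 tensor with low rank slices that also has low slice rank in the sense of Tao has low CP rank. Bri\"et, Christandl, Leigh, Shpilka, and Zuiddam \cite{BCLSZ} bounded the matricization ranks of an order-3 tensor in terms of the ranks of all \emph{linear combinations} of its slices. Both hypotheses exclude the diagonal tensor. We assume nothing beyond a bound on $\sigma(T)$.

\subsection{Main results}

Our first result answers the question above. It replaces the rank in \eqref{eq:old} by $\sigma(T)$, and in this form the bound has a converse.

\begin{theorem}\label{thm:main}
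Let $t\geq3$ and let $T\in\bigotimes_{k=1}^t\R^{n_k}$ be nonzero, with $\sigma(T)=r$. Then
\begin{equation}\label{eq:upper}
\|T\|_{\max}\leq(2r)^{5t^2r^2}\,|T|_\infty .
\end{equation}
If $T$ has integer entries, then also
\begin{equation}\label{eq:lower}
\|T\|_{\max}\geq\sqrt r ,
\end{equation}
and for every $r$ and $t$ there is a tensor of zeros and ones attaining \eqref{eq:lower}.
\end{theorem}

Neither bound involves the dimensions $n_k$. The upper bound comes from a structure theorem, which says that low rank decompositions of the individual slices can be replaced by a single decomposition of $T$ that is short on every slice at once.

\begin{theorem}\label{thm:structure}
Let $\F$ be any field, $t\geq3$, and $r\geq1$. Every $T\in\bigotimes_{k=1}^t\F^{n_k}$ with $\sigma(T)\leq r$ has a CP decomposition of degree at most
\[
D=(2r)^{10tr^2}.
\]
If $\F=\R$ and $|T|_\infty\leq1$, the factors can be chosen with all entries in $[-1,1]$.
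\end{theorem}

A tensor of degree one is block diagonal with rank-one blocks, up to reordering the indices. For $t=2$ these are the spiky matrices of \cite{HMRSS}. Theorem~\ref{thm:structure} gives the following linear-algebraic analog of the fact that a hypergraph of bounded degree splits into boundedly many matchings.

\begin{corollary}\label{cor:blocks}
Over any field, a tensor of order $t\geq 3$ with $\sigma(T)\leq r$ is a sum of at most $D^t$ tensors of degree at most one. Conversely, a sum of $m$ such tensors has $\sigma(T)\leq m$.
\end{corollary}

Some hypothesis such as integrality is needed in \eqref{eq:lower}, since an arbitrarily small perturbation gives every slice full rank. For real tensors, small perturbations are the only obstruction.

\begin{corollary}\label{cor:equiv}
Fix $t\geq3$. Let $\mathcal T$ be a family of real order-$t$ tensors of arbitrary sizes with uniformly bounded entries, and let $\kappa$ stand for any one of $\|\cdot\|_{\max}$, $\sigma$, and $\deg$.
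\begin{enumerate}
\item If the tensors have integer entries, then whether $\kappa$ is bounded on $\mathcal T$ does not depend on the choice of $\kappa$.
\item In general, the following property does not depend on the choice of $\kappa$: for every $\varepsilon>0$ there is a $C$ such that each $T\in\mathcal T$ satisfies $|T-T'|_\infty\leq\varepsilon$ for some $T'$ with $\kappa(T')\leq C$.
\end{enumerate}
\end{corollary}

In particular, an integer tensor with very large max-qnorm has a small subtensor that witnesses this. The corresponding statement for matrices is false.

\begin{corollary}\label{cor:local}
Let $T$ be an integer tensor of order $t\geq3$, and let $m\geq1$. If every subtensor with at most $m$ indices per mode has max-qnorm less than $\sqrt m$, then $\|T\|_{\max}\leq\sqrt m\,(2m)^{5t^2m^2}$.
\end{corollary}

\subsection{Sample complexity}

Let $G$ be a connected $d$-regular graph on $[n]$ whose nontrivial eigenvalues have absolute value at most $\lambda$. Suppose we observe $T\in\bigotimes_{k=1}^t\R^n$ on the $nd^{t-1}$ tuples that form walks in $G$, and let $\hat T$ minimize the max-qnorm among the tensors that match these observations. Theorem 1.3 of \cite{HZ} states that
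\[
n^{-t}\|\hat T-T\|_F^2\leq C_t\|T\|_{\max}^2\,\lambda/d,
\]
where $C_t$ depends only on $t$. Substituting \eqref{eq:upper} gives the following guarantee.

\begin{corollary}\label{cor:completion}
If $t\geq3$ and $\sigma(T)\leq r$ with $r\geq 1$, then
\[
\frac1{n^t}\|\hat T-T\|_F^2\leq C_t\,(2r)^{10t^2r^2}\,|T|_\infty^2\,\frac\lambda d .
\]
\end{corollary}

When $\lambda=O(\sqrt d)$ and $r,t,|T|_\infty=O(1)$, mean squared error $\varepsilon$ is therefore reached with $O(n\varepsilon^{-2(t-1)})$ samples. This is the sample complexity derived in \cite{HZ,HLRZ} for bounded CP rank, but now the rank may be of order $n$.

\subsection{Computational complexity}

Computing the CP rank is NP-hard \cite{HL}. By contrast, $\sigma(T)$ can be computed by Gaussian elimination in time polynomial in the size of $T$. For integer tensors with bounded entries, Theorem~\ref{thm:main} thus gives an efficiently computable two-sided estimate of the max-qnorm whose quality does not deteriorate with the dimensions.

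\subsection{Organization of the paper}

Section~\ref{sec:local} partitions the entries of $T$ into cells and builds a low rank model of $T$ on each cell. Section~\ref{sec:glue} glues these models together and proves Theorem~\ref{thm:structure}. Section~\ref{sec:complexity} deduces the results on the max-qnorm and shows that their hypotheses are needed. Section~\ref{sec:discussion} lists open questions. Two standard lemmas are proved in Appendix~\ref{sec:appendix}.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and treat tensors as functions of their indices. The symbols $\circ$ and $*$ denote the outer and entrywise products. For matrices $U^{(k)}$ with a common number of columns, $U^{(1)}\circ\cdots\circ U^{(t)}$ has entries $\sum_l\prod_kU^{(k)}_{i_k,l}$. The mode-$j$ matricization of a tensor has its rows indexed by mode $j$ and its columns by all other modes. The indicator vector of a set $I$ is $1_I$, and $|T|_\infty$ is the largest absolute value of an entry of $T$.

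To treat all fields together, we assume that $\F$ carries an absolute value. On $\R$ we take the usual one. On any other field we take the trivial one, with $|a|=1$ for $a\neq0$. An {\bf atom} is a tensor $u_1\circ\cdots\circ u_p$ with $|u_k|_\infty\leq1$ for all $k$. It {\bf uses} index $i$ of mode $k$ if $u_k(i)\neq0$.

\section{Construction of local models}\label{sec:local}

We begin with two standard facts. The first is the maximal volume principle, which goes back to Auerbach (see \cite{GT}). The second removes one mode at a time, as in the proofs of rank bounds in \cite{GPY,HZ}.

\begin{lemma}\label{lem:maxvol}
A matrix of rank $\rho$ has $\rho$ rows such that every row is a linear combination of them with coefficients of absolute value at most $1$. The same holds for columns.
\end{lemma}

\begin{lemma}\label{lem:atoms}
Let $A$ be a tensor of order $p\geq1$ with $|A|_\infty\leq1$. If every mode-$j$ matricization of $A$ has rank at most $\rho$, where $\rho\geq1$, then $A$ is a sum of at most $\rho^{p-1}$ atoms.
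\end{lemma}

Throughout this section and the next, $T$ is a tensor of order $t\geq3$ over $\F$ with $\sigma(T)\leq r$ and $|T|_\infty\leq1$. Group its modes as
\[
X=[n_1],\qquad Y=[n_2],\qquad Z=[n_3]\times\cdots\times[n_t].
\]
For $x\in X$ and $y\in Y$, define the {\bf fiber} $F_{xy}=T(x,y,\cdot)\in\F^Z$ and the subspaces
\[
\cA_x=\spn\{F_{xy'}:y'\in Y\},\qquad \cB_y=\spn\{F_{x'y}:x'\in X\}.
\]
Note that $F_{xy}\in\cA_x\cap\cB_y$. Each of these subspaces is the row space of a matricized slice, and each matrix $T(\cdot,\cdot,z)$ is a submatrix of a matricized slice. Hence
\begin{equation}\label{eq:three}
\dim\cA_x\leq r,\qquad\dim\cB_y\leq r,\qquad\rank T(\cdot,\cdot,z)\leq r .
\end{equation}

\subsection{Pivots and cells}

Fix a total order on $Z$. The leading position of a nonzero vector in $\F^Z$ is the first point where it does not vanish. For a subspace $V\subseteq\F^Z$, let $\piv(V)$ be the set of leading positions of its nonzero vectors. Vectors with distinct leading positions are linearly independent, so $|\piv(V)|\leq\dim V$. A vector in $V$ that vanishes on $\piv(V)$ is zero.

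\begin{definition}[cells]
Let $L_x=\piv(\cA_x)$ and $L'_y=\piv(\cB_y)$. For $S\subseteq Z$ with $|S|\leq r$, the {\bf cell} of $S$ is
\[
P_S=\{(x,y)\in X\times Y: L_x\cap L'_y=S\}.
\]
\end{definition}

By \eqref{eq:three} we have $|L_x|,|L'_y|\leq r$, so the nonempty cells partition $X\times Y$. The number of cells is not bounded in terms of $r$, and a cell need not be a product set. Nevertheless, we will show that the fibers over any one cell span a space of bounded dimension.

\subsection{Low rank models on cells}

The first step is to find one small subspace that can imitate every fiber on a given set of positions.

\begin{lemma}\label{lem:imitate}
For every $Q\subseteq Z$ there is a subspace $\cG(Q)\subseteq\F^Z$ of dimension at most $2r^2|Q|$ with the following property. For all $(x,y)\in X\times Y$, there are
\[
g\in\cA_x\cap\cG(Q)\quad\text{and}\quad g'\in\cB_y\cap\cG(Q)
\]
that both agree with $F_{xy}$ on $Q$.
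\end{lemma}

\begin{proof}
Consider the matrix with rows $y\in Y$, columns $(x,z)\in X\times Q$, and entries $T(x,y,z)$. By \eqref{eq:three}, its rank is at most $r|Q|$. Let $Y_0\subseteq Y$ index a basis of its rows. Then there are scalars $\beta_{yy'}$ such that
\[
T(x,y,z)=\sum_{y'\in Y_0}\beta_{yy'}T(x,y',z)\qquad\text{for all }x\in X,\ y\in Y,\ z\in Q.
\]
The vector $g=\sum_{y'\in Y_0}\beta_{yy'}F_{xy'}$ agrees with $F_{xy}$ on $Q$. It lies in $\cA_x$ and also in $\sum_{y'\in Y_0}\cB_{y'}$. Exchanging the roles of $X$ and $Y$ gives a set $X_0$ of size at most $r|Q|$ and a vector $g'\in\cB_y\cap\sum_{x'\in X_0}\cA_{x'}$ that agrees with $F_{xy}$ on $Q$. We take
\[
\cG(Q)=\sum_{y'\in Y_0}\cB_{y'}+\sum_{x'\in X_0}\cA_{x'}. \qedhere
\]
\end{proof}

If we knew that $g=g'$, this vector would lie in $\cA_x\cap\cB_y$, where it is determined by its values on $L_x\cap L'_y$. To force equality, we apply Lemma~\ref{lem:imitate} repeatedly and stop at a step where nothing changes for the pair $(x,y)$. This kind of stopping rule is familiar from the strong regularity lemma \cite{AFKS}.

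\begin{lemma}\label{lem:cell}
For every $S\subseteq Z$ with $|S|\leq r$,
\[
\dim\spn\{F_{xy}:(x,y)\in P_S\}\leq N:=r(3r^2)^{2r}.
\]
\end{lemma}

\begin{proof}
Define an increasing chain of subspaces by $\cG_0=\{0\}$ and
\[
Q_j=S\cup\piv(\cG_j),\qquad\cG_{j+1}=\cG_j+\cG(Q_j).
\]
Since $|Q_j|\leq r+\dim\cG_j$, Lemma~\ref{lem:imitate} gives
\[
r+\dim\cG_{j+1}\leq(1+2r^2)(r+\dim\cG_j),
\]
and so $\dim\cG_{2r}\leq N$. It suffices to show that $F_{xy}\in\cG_{2r}$ for each $(x,y)\in P_S$.

The integer $\dim(\cA_x\cap\cG_j)+\dim(\cB_y\cap\cG_j)$ is nondecreasing in $j$ and lies between $0$ and $2r$. Hence there is a $j\leq2r$, depending on $(x,y)$, with
\begin{equation}\label{eq:stable}
\cA_x\cap\cG_{j+1}=\cA_x\cap\cG_j\quad\text{and}\quad\cB_y\cap\cG_{j+1}=\cB_y\cap\cG_j .
\end{equation}
Let $g$ and $g'$ be given by Lemma~\ref{lem:imitate} for $Q_j$. By \eqref{eq:stable}, both belong to $\cG_j$. They agree on $Q_j\supseteq\piv(\cG_j)$, so $g=g'$. It follows that
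\[
h:=F_{xy}-g\in\cA_x\cap\cB_y .
\]
If $h$ were nonzero, its leading position would lie in $L_x\cap L'_y=S$. But $h$ vanishes on $Q_j\supseteq S$. Therefore $F_{xy}=g\in\cG_j\subseteq\cG_{2r}$.
\end{proof}

With Lemma~\ref{lem:cell} in hand, we can build the local models.

\begin{prop}\label{prop:model}
For every $S\subseteq Z$ with $|S|\leq r$, there is a tensor $R_S$ of the same shape as $T$ that agrees with $T$ on $P_S\times Z$ and is a sum of at most $W:=(2r)^{5r(t-2)}$ atoms.
\end{prop}

\begin{proof}
The matrix whose rows are the fibers $F_{xy}$, $(x,y)\in P_S$, has rank $\rho\leq N$. If $P_S$ is empty or $\rho=0$, take $R_S=0$. Otherwise, apply Lemma~\ref{lem:maxvol} to its columns. This gives points $z_1,\dots,z_\rho\in Z$ and vectors $g_1,\dots,g_\rho\in\F^Z$ with $|g_a|_\infty\leq1$ such that
\[
R_S(x,y,z):=\sum_{a=1}^\rho T(x,y,z_a)\,g_a(z)
\]
equals $T(x,y,z)$ whenever $(x,y)\in P_S$. We use this formula to define $R_S$ everywhere.

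The span of $g_1,\dots,g_\rho$ contains the $\rho$-dimensional row space, so the two spaces are equal. Thus each $g_a$ is a linear combination of $\rho$ fibers. Viewed as a tensor of order $t-2$, a fiber is a slice of a slice of $T$, so its matricizations have rank at most $r$. Those of $g_a$ then have rank at most $rN$. By Lemma~\ref{lem:atoms}, $g_a$ is a sum of at most $(rN)^{t-3}$ atoms, and $T(\cdot,\cdot,z_a)$ is a sum of at most $r$ atoms. Hence $R_S$ is a sum of at most $(rN)^{t-2}$ atoms. Finally, $rN=r^2(3r^2)^{2r}\leq(2r)^{r}(2r)^{4r}$.
\end{proof}

\section{Gluing the local models}\label{sec:glue}

The model $R_S$ is correct on its own cell but may be wrong elsewhere. We combine the models by inclusion--exclusion over the sets $S$, with one modification: each correction is cut down to the smallest box containing the entries that it has to repair. This modification is what keeps the degree bounded in modes $3,\dots,t$.

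\subsection{The corrections}

We define tensors $\Delta_S$ for all $S\subseteq Z$ with $|S|\leq r$, by induction on $s=|S|$. Suppose they have been defined for sets of size less than $s$, and define the residual
\[
E_s=T-\sum_{|S'|<s}\Delta_{S'} .
\]
For $|S|=s$, let
\[
\Omega_S=\{(x,y,z)\in P_S\times Z:E_s(x,y,z)\neq0\},
\]
and for $k\in[t]$ let $I_k(S)\subseteq[n_k]$ be the projection of $\Omega_S$ onto mode $k$. Set
\begin{equation}\label{eq:delta}
\Delta_S=\big(1_{I_1(S)}\circ\cdots\circ1_{I_t(S)}\big)*\Big(R_S-\sum_{S'\subsetneq S}\Delta_{S'}\Big).
\end{equation}
From the definition of $P_S$,
\begin{equation}\label{eq:support}
x\in I_1(S)\ \Longrightarrow\ S\subseteq L_x,\qquad y\in I_2(S)\ \Longrightarrow\ S\subseteq L'_y .
\end{equation}
In particular, $\Delta_S(x,y,z)=0$ unless $S\subseteq L_x\cap L'_y$.

\begin{lemma}\label{lem:vanish}
For $0\leq s\leq r+1$, we have $E_s(x,y,z)=0$ whenever $|L_x\cap L'_y|<s$. Consequently, $T=\sum_{|S|\leq r}\Delta_S$.
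\end{lemma}

\begin{proof}
Fix $e=(x,y,z)$, and let $S=L_x\cap L'_y$ have size $j<s$. Only the corrections indexed by subsets of $S$ can be nonzero at $e$. Since $T(e)=R_S(e)$, this gives
\[
E_j(e)=R_S(e)-\sum_{S'\subsetneq S}\Delta_{S'}(e)\qquad\text{and}\qquad E_s(e)=E_j(e)-\Delta_S(e).
\]
By \eqref{eq:delta}, $\Delta_S(e)$ equals $E_j(e)$ if $e$ lies in the box $I_1(S)\times\cdots\times I_t(S)$, and equals $0$ otherwise. In the second case $e\notin\Omega_S$, so $E_j(e)=0$ as well. In both cases $E_s(e)=0$. Taking $s=r+1$ proves the last claim.
\end{proof}

\begin{lemma}\label{lem:length}
Each $\Delta_S$ is a sum of at most $w:=(r+1)^rW$ atoms, all of which use only indices from $I_k(S)$ in mode $k$, for every $k\in[t]$.
\end{lemma}

\begin{proof}
We prove the bound $(s+1)^sW$ by induction on $s=|S|$. The negative of an atom is an atom. By Proposition~\ref{prop:model} and the induction hypothesis, the second factor in \eqref{eq:delta} is a sum of at most
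\[
W+\sum_{j=0}^{s-1}\binom sj(j+1)^jW\leq W\Big(1+\sum_{j=0}^{s-1}\binom sjs^j\Big)\leq(s+1)^sW
\]
atoms. Multiplying by the first factor replaces each vector $u_k$ in these atoms with $1_{I_k(S)}*u_k$.
\end{proof}

\subsection{Bounding the degree}

By \eqref{eq:support}, an index in mode 1 or 2 is involved in at most $2^r$ corrections. For the other modes, we show that many corrections through one index would produce a large diagonal submatrix in a slice of the residual. We extract this submatrix with a random partition, a standard device in extremal set theory (see, e.g., \cite{EK}).

\begin{lemma}\label{lem:count}
Fix a mode $k\geq3$ and an index $i\in[n_k]$. Let
\[
\cN_s=\{S:|S|=s,\ i\in I_k(S)\},\qquad q_s=r+w\sum_{j<s}|\cN_j| .
\]
Then $|\cN_s|\leq9^rq_s$ for $0\leq s\leq r$.
\end{lemma}

\begin{proof}
Let $M$ be the mode-1 matricization of the slice of $E_s$ at index $i$ of mode $k$. The corresponding matrix for $T$ has rank at most $r$. By Lemma~\ref{lem:length}, a correction $\Delta_S$ vanishes on this slice unless $i\in I_k(S)$, and then it changes the rank by at most $w$. Therefore $\rank M\leq q_s$.

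For each $S\in\cN_s$, choose $(x_S,y_S,z_S)\in\Omega_S$ whose index in mode $k$ is $i$. Since $(x_S,y_S)\in P_S$, the three sets
\[
S,\qquad L_{x_S}\setminus S,\qquad L'_{y_S}\setminus S
\]
are disjoint, and together they have at most $2r$ elements. Color the points of $Z$ independently and uniformly with the colors $0,1,2$. Call $S$ \emph{good} if these three sets are colored entirely $0$, $1$, and $2$, respectively. This happens with probability at least $9^{-r}$, so we can fix a coloring with at least $9^{-r}|\cN_s|$ good sets.

Let $S\neq S'$ be good. The points of $L_{x_S}$ have color $0$ or $1$, and those of $L'_{y_{S'}}$ have color $0$ or $2$. A common point must have color $0$, and hence lies in $S\cap S'$. Since $S$ and $S'$ are distinct sets of size $s$, we get $|L_{x_S}\cap L'_{y_{S'}}|<s$. Lemma~\ref{lem:vanish} now gives
\[
E_s(x_S,y_{S'},z_{S'})=0 .
\]
On the other hand, $E_s(x_S,y_S,z_S)\neq0$ by the definition of $\Omega_S$. So the rows $x_S$ and columns $(y_S,z_S)$, with $S$ good, form a nonsingular diagonal submatrix of $M$. Thus $9^{-r}|\cN_s|\leq\rank M\leq q_s$.
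\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
After rescaling, we may assume $|T|_\infty\leq1$. Lemmas~\ref{lem:vanish} and \ref{lem:length} write $T$ as a finite sum of atoms. This is a CP decomposition whose factors have entries of absolute value at most $1$, and its degree is the largest number of atoms that use one index.

An index of mode 1 or 2 is used by at most $2^rw$ atoms, by \eqref{eq:support}. An index of mode $k\geq3$ is used by at most $w\sum_{s\leq r}|\cN_s|\leq q_{r+1}$ atoms. Lemma~\ref{lem:count} gives $q_{s+1}\leq(1+9^rw)q_s$, and $q_0=r$. In all cases the count is at most $r(1+9^rw)^{r+1}$. Since
\[
1+9^rw\leq16^r(r+1)^rW\leq(2r)^{5r}W=(2r)^{5r(t-1)}
\]
and $r+1\leq2r$, the degree is at most $r(2r)^{10(t-1)r^2}\leq D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
Take a decomposition of degree at most $D$. Write $U^{(k)}=\sum_{a=1}^DU^{(k,a)}$, where $U^{(k,a)}$ keeps only the $a$-th nonzero entry of each row, if there is one. By multilinearity,
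\[
T=\sum_{a_1,\dots,a_t=1}^DU^{(1,a_1)}\circ\cdots\circ U^{(t,a_t)},
\]
and each summand has degree at most one. The converse follows from \eqref{eq:chain} and the subadditivity of matrix rank.
\end{proof}

\section{Tensor complexity}\label{sec:complexity}

We now work over $\R$. If $\|T\|_{\max}<\gamma$, then rescaling the factors of a suitable decomposition gives
\begin{equation}\label{eq:normalized}
T=\gamma\,U^{(1)}\circ\cdots\circ U^{(t)},\qquad\|U^{(k)}\|_{2,\infty}\leq1\ \text{ for all }k.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Theorem~\ref{thm:structure} to $T/|T|_\infty$. Each row of each factor has at most $D$ nonzero entries, all in $[-1,1]$, so its norm is at most $\sqrt D$. Thus $\|T\|_{\max}\leq D^{t/2}|T|_\infty$, which is \eqref{eq:upper}.

For \eqref{eq:lower}, we adapt the determinant bound for the matrix max-norm (see \cite{MNT}). The additional factor of a tensor supplies the gain of $\sqrt r$. Let $T$ have integer entries, and take a decomposition \eqref{eq:normalized}. Some slice, say at index $i$ of mode $k$, has a mode-$j$ matricization containing a nonsingular $r\times r$ submatrix $M$. We can write
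\[
M=\gamma\,A\operatorname{diag}(c)B^\top .
\]
Here $c$ is row $i$ of $U^{(k)}$, the rows of $A$ are rows of $U^{(j)}$, and each row of $B$ is an entrywise product of rows of the other $t-2\geq1$ factors. All of these vectors have norm at most $1$.

For a set $J$ of $r$ columns, the inequality of arithmetic and geometric means gives $\prod_{l\in J}|c_l|\leq r^{-r/2}$. Let $A_J$ and $B_J$ be the submatrices on these columns. By the Cauchy--Binet formula and the Cauchy--Schwarz inequality,
\begin{align*}
1\leq|\det M|&\leq\gamma^r\sum_{|J|=r}|\det A_J|\,|\det B_J|\prod_{l\in J}|c_l|\\
&\leq\gamma^rr^{-r/2}\sqrt{\det(AA^\top)\det(BB^\top)}\leq\gamma^rr^{-r/2},
\end{align*}
where the last step is Hadamard's inequality. Hence $\gamma\geq\sqrt r$ for every $\gamma>\|T\|_{\max}$, proving \eqref{eq:lower}.

Finally, consider the $r\times\cdots\times r$ tensor
\begin{equation}\label{eq:example}
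K_r=\sum_{l=1}^r\underbrace{e_l\circ\cdots\circ e_l}_{t-1}\circ\,1_{[r]} .
\end{equation}
Its slices in the last mode are diagonal, so $\sigma(K_r)=r$. In the decomposition \eqref{eq:example}, the first $t-1$ factors are identity matrices and the last is the all-ones matrix. Thus $\|K_r\|_{\max}\leq\sqrt r$, and \eqref{eq:lower} is attained. \qed

\begin{remark}
The tensor $K_r$ also shows that two natural weakenings of the hypothesis fail. Its slices in $t-1$ of the $t$ modes have rank one, so all modes have to be checked. If $t\geq4$, every matrix obtained from $K_r$ by fixing all but two indices has rank at most one, so it is not enough to check these two-dimensional sections.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:equiv}}

We need a version of \eqref{eq:lower} for real tensors. It again relies on having a third factor.

\begin{prop}\label{prop:truncate}
Let $t\geq3$, $\|T\|_{\max}<\gamma$, and $\varepsilon>0$. There is a tensor $T'$ with $|T-T'|_\infty\leq\varepsilon$ and $\deg(T')\leq(t\gamma/\varepsilon)^2$.
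\end{prop}

\begin{proof}
Start from \eqref{eq:normalized} and let $\tau=\varepsilon/(t\gamma)$. One factor at a time, replace the entries of absolute value less than $\tau$ by zero. All rows keep norm at most $1$. At each step, an entry of the tensor changes by at most $\gamma\tau\sum_l|a_l||b_l|\leq\gamma\tau$, where $a$ and $b$ are the relevant rows of two other factors. The total change is at most $t\gamma\tau=\varepsilon$. At the end, each row has at most $\tau^{-2}$ nonzero entries.
\end{proof}

Among tensors with uniformly bounded entries, a bound on $\deg$ gives a bound on $\sigma$ by \eqref{eq:chain}. A bound on $\sigma$ gives bounds on both $\deg$ and $\|\cdot\|_{\max}$, by Theorem~\ref{thm:structure} and \eqref{eq:upper}. For integer tensors, \eqref{eq:lower} supplies the remaining implication, which proves (1). For (2), note that the approximants $T'$ have uniformly bounded entries for each $\varepsilon$, so the same implications from $\deg$ and $\sigma$ apply to them. Proposition~\ref{prop:truncate} supplies the remaining one: it turns an $\varepsilon/2$-approximant of bounded max-qnorm into an $\varepsilon$-approximant of bounded degree. \qed

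\subsection{Proof of Corollary~\ref{cor:local}}

Suppose $\sigma(T)\geq m$. A nonsingular $m\times m$ submatrix of a matricized slice involves at most $m$ indices in each mode. The subtensor $T'$ on these indices has $\sigma(T')\geq m$, so $\|T'\|_{\max}\geq\sqrt m$ by \eqref{eq:lower}. This contradicts the hypothesis, so $\sigma(T)<m$. The hypothesis applied to single entries gives $|T|_\infty<\sqrt m$, and the claim follows from \eqref{eq:upper}. \qed

\begin{remark}\label{rem:matrix}
For $t=2$ and any $m\geq5$, no such bound holds. The following example is well known (cf.\ \cite{BHT}). Let $A$ be the $n\times n$ biadjacency matrix of a $d$-regular bipartite graph with girth greater than $2m$. A submatrix with at most $m$ rows and $m$ columns describes a forest. Rooting the trees and assigning each edge to its child vertex writes it as a matrix with at most one $1$ per row plus a matrix with at most one $1$ per column. Its max-norm is therefore at most $2<\sqrt m$. However, the singular values of $A$ satisfy $\sum_is_i^2=nd$ and $\sum_is_i^4=nd(2d-1)$. By H\"older's inequality,
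\[
\|A\|_{\max}\geq\frac1n\sum_is_i\geq\frac{(\sum_is_i^2)^{3/2}}{n(\sum_is_i^4)^{1/2}}\geq\sqrt{d/2},
\]
and $d$ can be arbitrarily large.
\end{remark}

\section{Discussion}\label{sec:discussion}

The max-qnorm was introduced as a substitute for the CP rank. We have shown that, from order three on, it tracks the rank of the slices, or equivalently the number of rank-one terms that pass through any one index. The completion guarantees of \cite{GPY,HZ} therefore cover models with any number of components, as long as each index takes part in few of them and the entries are bounded.

The main limitation is the dependence on $r$. The lower bound \eqref{eq:lower} is sharp, but we do not claim that \eqref{eq:upper} is, and \eqref{eq:old} is much better when the CP rank itself is small. For the degree, a parameter count shows that a generic real $r\times\cdots\times r$ tensor has rank at least $r^{t-1}/t$, and hence degree at least $r^{t-2}/t$. We know of no superpolynomial example. It is open whether $D$ can be taken polynomial in $r$ for fixed $t$.

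Our proof also uses exact linear dependencies. It would be useful to have a robust version, in which each slice is only assumed to be entrywise close to a low rank tensor of its own, and $T$ is then shown to be entrywise close to a tensor of bounded degree.

\appendix

\section{Supplemental proofs}\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lem:maxvol}}

We may assume $\rho\geq1$. Among the $\rho\times\rho$ submatrices of the given matrix $A$, choose $A_{I,J}$ with $|\det A_{I,J}|$ as large as possible. This determinant is nonzero, so the rows in $I$ form a basis of the row space. Expand any row in this basis and restrict to the columns in $J$. By Cramer's rule, each coefficient is a fraction with denominator $\det A_{I,J}$. Its numerator is either zero or, up to sign, a $\rho\times\rho$ minor of $A$. By maximality, the coefficient has absolute value at most $1$. For columns, apply this to $A^\top$. \qed

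\subsection{Proof of Lemma~\ref{lem:atoms}}

We use induction on $p$. For $p=1$, the tensor $A$ is itself an atom. For $p\geq2$, apply Lemma~\ref{lem:maxvol} to the rows of the mode-1 matricization. This gives
\[
A=\sum_{a=1}^{\rho'}u_a\circ A(i_a,\cdot,\dots,\cdot),\qquad\rho'\leq\rho,\quad|u_a|_\infty\leq1 .
\]
Each slice $A(i_a,\cdot,\dots,\cdot)$ has entries of absolute value at most $1$, and its matricizations are submatrices of those of $A$. By induction it is a sum of at most $\rho^{p-2}$ atoms. Hence $A$ is a sum of at most $\rho^{p-1}$ atoms. \qed

\end{document}
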